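# The Worst-Case Gain and Loss From Channel Reciprocity in Random Access Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper compares multihop random access networks that have reciprocal fading channels with networks in which the two directions of each channel fade independently. Terminals use stationary policies based on local channel state information, fading distributions have no atoms, and reception follows a collision model. We show that reciprocity shrinks the rate region by at most a factor of 2, and that this constant is sharp. Over networks whose maximum degree and ratio of peak to average power limits are at most $\Delta$, the largest factor by which reciprocity expands the region is $e\ln\Delta-e+o(1)$. If each terminal has at most one receiver, the largest factor is $(1+o(1))\ln\Delta/\ln\ln\Delta$. Intermediate numbers of receivers are also resolved to first order. The upper bounds come from explicit conversions between policies for the two channel models.**

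***Index Terms*—Channel reciprocity, common randomness, random access, rate region.**

## I. Introduction

Random access networks are tractable because terminals decide independently, so the probability of avoiding a collision is a product. Adapting to local channel state information (CSI) preserves this product as long as different terminals observe independent channels. Local CSI, however, is often obtained through channel reciprocity. In a multihop network, reciprocity means that any two neighbors observe the same gain.

We ask how much this changes the rates a network can support. It can hurt, because both ends of a link see their good channel states at the same time. It can also help, because a shared gain lets a terminal predict that a neighbor will be silent. The model is that of Hu and Ribeiro [1], who optimize such networks under independent fading. They note in a footnote that their link capacity formula fails under reciprocity, and they leave that case aside.

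Multihop random access without fading is optimized in [2] and [3]. Channel-aware access is studied for a single receiver in [4]–[6] and for general topologies in [7]. With a single receiver that does not contend, reciprocity supplies CSI [6] without correlating the transmitters. Reciprocal fading is a familiar source of common randomness for secret keys [8]. Scheduling by common randomness appears in SEEDEX [9], where seeds are distributed over two-hop neighborhoods. The present setting differs in that i) each random variable is seen by only two terminals, and ii) the same variable determines a transmission rate. Correlations generated by pairwise sources are constrained by Finner's inequality [10]; see [11] and [12] for related tail bounds and for quantum networks. We know of no earlier comparison of the two rate regions. A standard thinning argument bounds the gain by $e(\Delta+1)$ at maximum degree $\Delta$.

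We first define the two regions (Section II). We then show that the worst-case loss is exactly 2, and give a rule for converting reciprocal policies into independent ones (Section III). This rule and a layered construction show that the worst-case gain is $e\ln\Delta-e+o(1)$ when peak power limits are at most $\Delta$ times the average limits (Section IV). The role of the assumptions is examined in Section V, and Section VI concludes.

## II. Problem Formulation

The network is a finite undirected graph with maximum degree at most $\Delta$. Terminal $i$ has neighborhood $\mathcal N(i)$ and sends to a set $\mathcal L(i)\subseteq\mathcal N(i)$ of at most $d\le\Delta$ receivers. The model in [1] has $\mathcal L(i)=\mathcal N(i)$. A transmission from $i$ to $j$ succeeds when all terminals in
$$\mathcal M_i(j):=(\mathcal N(j)\cup\{j\})\setminus\{i\}$$
are silent. Note that $|\mathcal M_i(j)|\le\Delta$.

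Each edge has nonnegative gains $h_{ij}$ and $h_{ji}$ with a common atomless distribution, which may depend on the edge. Different edges are independent. In the *independent model*, $h_{ij}$ and $h_{ji}$ are independent. In the *reciprocal model*, $h_{ij}=h_{ji}$.

Terminal $i$ observes $\omega_i$, which consists of the gains $\{h_{ij}:j\in\mathcal N(i)\}$ and private randomness. A *policy* specifies schedules $Q_{ij}(\omega_i)\in\{0,1\}$ and powers $P_{ij}(\omega_i)\in[0,p_{ij}^{\max}]$ for $j\in\mathcal L(i)$, with $Q_i:=\sum_jQ_{ij}\le1$. The same policy is used in every slot. Its link rates are
$$c_{ij}=\mathbb E\Big[C_{ij}(h_{ij}P_{ij})Q_{ij}\prod_{l\in\mathcal M_i(j)}(1-Q_l)\Big],\tag{1}$$
where $C_{ij}$ is nonnegative and nondecreasing, with $\mathbb E[C_{ij}(h_{ij}p_{ij}^{\max})]<\infty$. Policies must satisfy the average power constraints
$$\mathbb E[P_i]\le p_i^{\max},\qquad P_i:=\sum_jQ_{ij}P_{ij}.\tag{2}$$
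Write $\Pi:=\max_{i,j}p_{ij}^{\max}/p_i^{\max}$ and $y_l:=\mathbb E[Q_l]$. In the independent model, (1) reduces to
$$c_{ij}=\mathbb E[C_{ij}(h_{ij}P_{ij})Q_{ij}]\prod_{l\in\mathcal M_i(j)}(1-y_l).\tag{3}$$

### A. Rate Regions

For each model, take the nonnegative vectors dominated by the rates of some policy, and form the closure. Call the resulting regions $\mathcal R_{\rm ind}$ and $\mathcal R_{\rm rec}$. As in [1], there is no time sharing between policies.

The *gain* of a network is the infimum of those $G$ for which $\mathcal R_{\rm rec}\subseteq G\mathcal R_{\rm ind}$. Let $\Gamma(\Delta,d)$ be the supremum of the gain over all graphs, receiver sets, fading distributions, rate functions, and power limits as above with $\Pi\le\Delta$.

Flow conservation and link capacity constraints are homogeneous. Inclusions between these regions therefore carry over to supportable end-to-end rates.

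### B. Three Known Inequalities

*Finner* [10]. Let $f_1,\dots,f_m\ge0$ be functions of finitely many independent variables, each variable being an argument of at most two functions. Then
$$\mathbb E\Big[\prod_lf_l\Big]\le\prod_l\mathbb E[f_l^2]^{1/2}.\tag{4}$$

*Harris* [13]. For events that are decreasing in a finite family of independent real variables, the probability of their intersection is at least the product of their probabilities.

*Janson* [14, Ch. 8]. Select the elements of a finite set independently, and let $A_r$ be the event that all elements of a subset $B_r$ are selected. Then
$$\Pr[\text{no }A_r\text{ occurs}]\le\exp\Big(-\sum_r\Pr[A_r]+D\Big),\tag{5}$$
where $D$ is the sum of $\Pr[A_r\cap A_{r'}]$ over pairs $r<r'$ with $B_r\cap B_{r'}\ne\emptyset$.

## III. Policy Conversion

### A. From Independent to Reciprocal Channels

**Theorem 1:** Let $\mathbf c\in\mathcal R_{\rm ind}$, and let $\alpha_{ij}\ge0$ satisfy $\alpha_{ij}+\alpha_{ji}=1$ on every edge. Then $(\alpha_{ij}c_{ij})\in\mathcal R_{\rm rec}$. In particular, $\mathcal R_{\rm ind}\subseteq2\mathcal R_{\rm rec}$. No smaller constant works for all networks.

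*Proof:* It suffices to treat the rates of a policy. Fix an integer $N$. On an edge with gain $h$ and distribution function $\Phi$, write $N\Phi(h)=A+V$ with $A$ an integer and $V\in[0,1)$. The variables $A$ and $V$ are independent and uniform. The endpoints use $V$ to choose an owner of the edge, which is $i$ with probability $\alpha_{ij}$.

Each endpoint $i$ forms a virtual quantile $\tilde U_{ij}$. The owner draws it uniformly from $[A'/N,(A'+1)/N)$, where $A'=(A-1)\bmod N$. The other endpoint draws it uniformly from $[0,1)$. The virtual gains $\tilde h_{ij}:=\Phi^{-1}(\tilde U_{ij})$ have exactly the joint law of the independent model, and they are independent of the owners.

Run the given policy on the virtual gains. Average powers are unchanged. If $i$ owns the edge and $\tilde U_{ij}<1-1/N$, then $\tilde h_{ij}\le h_{ij}$. The rate of link $(i,j)$ is thus at least
$$\alpha_{ij}\,\mathbb E\big[C_{ij}(\tilde h_{ij}P_{ij})Q_{ij}\,\mathbb I\{\tilde U_{ij}<1-1/N\}\big]\prod_{l\in\mathcal M_i(j)}(1-y_l).$$
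This tends to $\alpha_{ij}c_{ij}$ as $N\to\infty$.

For sharpness, take two terminals with unit power limits and $C_{ij}(x)=\mathbb I\{x\ge h_0\}$, where $\Pr[h\ge h_0]=\epsilon$. Independent channels support rate $\epsilon(1-\epsilon)$ in both directions. Reciprocal channels force $c_{12}+c_{21}\le\epsilon$. ∎

A single flow needs each edge in only one direction, since opposite traffic can be cancelled. Taking $\alpha_{ij}\in\{0,1\}$ shows that reciprocity never reduces the largest rate of a single flow.

### B. From Reciprocal to Independent Channels

Fix a reciprocal policy with rates $\mathbf c$, and an exponent $s>1$. For $l\ne i$, define
$$y_{l|i}:=\mathbb E[Q_l\mid\omega_i],\qquad T_{l|i}:=\mathbb E\big[y_{l|i}^{1-1/s}\big]\in[0,1].\tag{6}$$
Thus $y_{l|i}$ is terminal $i$'s forecast that $l$ transmits. Given constants $0<\vartheta_{ik}\le\vartheta\le1/2$, assign terminal $i$ the transmission probability budget
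$$z_i:=\min_{k\ne i}\vartheta_{ik}T_{i|k},\tag{7}$$
and set
$$F_{l|i}:=\frac{(1-y_{l|i})^{1/2}}{1-z_l},\qquad Z_{ij}:=\prod_{l\in\mathcal M_i(j)}F_{l|i}.\tag{8}$$

The factor $F_{l|i}$ depends only on $h_{il}$, and is constant if $l\notin\mathcal N(i)$. For fixed $i$, these factors are therefore independent. Moreover, for $k\ne i$, the factors with $l\ne k$ are jointly independent of $\omega_k$.

**Lemma 1:** Suppose that $\vartheta\Pi^{1/s}\le1$ and that, for all $i\ne k$,
$$\mathbb E\Big[\max_{j\in\mathcal L(i)}Z_{ij}^s\,\Big|\,\omega_k\Big]^{1/s}\le G\vartheta_{ik}\quad\text{a.s.},\tag{9}$$
where an empty maximum is zero. Then $\mathbf c/G\in\mathcal R_{\rm ind}$.

*Proof:* Let $\sigma_{ij}$ be the probability, given $\omega_i$, that all of $\mathcal M_i(j)$ is silent. Applying (4) conditionally on $\omega_i$ gives $\sigma_{ij}\le\prod_{l\in\mathcal M_i(j)}(1-y_{l|i})^{1/2}$. Hence
$$w_{ij}:=\frac{Q_{ij}\sigma_{ij}}{G\prod_{l\in\mathcal M_i(j)}(1-z_l)}\le\frac{Q_{ij}Z_{ij}}{G}.\tag{10}$$
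Put $w_i:=\sum_jw_{ij}$. At most one summand is nonzero, so (9) gives $\mathbb E[w_i^s\mid\omega_k]\le\vartheta_{ik}^s$. Since $w_i=w_iQ_i$, Hölder's inequality yields $\mathbb E[w_i\mid\omega_k]\le\vartheta_{ik}y_{i|k}^{1-1/s}$. It follows that
$$\mathbb E[w_i]\le z_i\le\vartheta,\qquad\pi_{ij}(h_{ij}):=\mathbb E[w_{ij}\mid h_{ij}]\le\vartheta,\tag{11}$$
where the second bound uses $k=j$.

We now build a policy $(Q',P')$ for the independent model, using a sequential selection rule in the manner of [15]. Terminal $i$ inspects its receivers in a fixed order. On reaching $j$, it selects $j$ and stops with probability
$$\frac{\pi_{ij}(h_{ij})}{1-\sum_{j'<j}\mathbb E[w_{ij'}]}\le\frac{\vartheta}{1-\vartheta}\le1.$$
By induction, the denominator is the probability of reaching $j$, and that event is independent of $h_{ij}$. So, given $h_{ij}$, receiver $j$ is selected with probability $\pi_{ij}(h_{ij})$.

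The terminal draws its power from the conditional law of $P_{ij}$ given $h_{ij}$ under the measure weighted by $w_{ij}$. For every nonnegative $\varphi$ we then have
$$\mathbb E[Q'_{ij}\varphi(h_{ij},P'_{ij})]=\mathbb E[w_{ij}\varphi(h_{ij},P_{ij})].\tag{12}$$
In particular, $y'_i=\mathbb E[w_i]\le z_i$. Combining (3), (10), and (12) gives
$$c'_{ij}\ge G^{-1}\mathbb E[C_{ij}(h_{ij}P_{ij})Q_{ij}\sigma_{ij}]=c_{ij}/G.$$
Finally, $P_i\le\Pi p_i^{\max}$, so (2), (12), and Hölder's inequality give
$$\mathbb E[P'_i]=\mathbb E[w_iP_i]\le\vartheta\,\mathbb E\big[P_i^{s/(s-1)}\big]^{1-1/s}\le\vartheta\Pi^{1/s}p_i^{\max}\le p_i^{\max}.$$
∎

## IV. Worst-Case Gain

The first result of this section holds at every degree. The second gives the exact asymptotics.

**Theorem 2:** Let $s\ge5$ satisfy $(s/2-1)^{s-1}\ge\Delta$ and $(s+1)^s\ge\Pi$. Then
$$\mathcal R_{\rm rec}\subseteq(s+1)(e^2d)^{1/s}\,\mathcal R_{\rm ind}.\tag{13}$$
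In particular, the gain is at most $e(\ln\Delta+4)$ whenever $\Pi\le(\ln\Delta+6)^{\ln\Delta+5}$.

**Theorem 3:** As $\Delta\to\infty$, the following hold.

i) *Unrestricted receivers.*
$$\Gamma(\Delta,\Delta)=e\ln\Delta-e+o(1).\tag{14}$$

ii) *At most $d$ receivers.* Let $\ell:=\ln\Delta/\ln\ln\Delta$. Uniformly in $1\le d\le\Delta$,
$$\Gamma(\Delta,d)=(1+o(1))\times\begin{cases}\ell\,d^{1/\ell},&\ln d<\ell,\\ e\ln d,&\ln d\ge\ell.\end{cases}\tag{15}$$

The mechanism behind (14) is the choice of receiver. A terminal with $\Delta$ receivers can find one whose interferers are all silent, even though their transmission probabilities sum to about $\ln\Delta-1$. To deliver the same traffic without forecasts, the terminal must make extra attempts. These attempts interfere with a further layer of terminals, and the effect compounds.

### A. Proof of Theorem 2

We need a scalar inequality.

**Lemma 2:** For $s\ge5$, let $\delta_s:=(s/2-1)^{1-s}$. Then $\delta_s\le1/s$, and
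$$(1-y)^{s/2}\le1-y^{1-1/s}+\delta_s\qquad\text{for all }y\in[0,1].$$

*Proof:* See Appendix A. ∎

Taking expectations gives
$$\mathbb E\big[(1-y_{l|i})^{s/2}\big]\le1-T_{l|i}+\delta_s.\tag{16}$$
Choose $\vartheta_{ik}=\vartheta=1/(s+1)$, so that $\vartheta\Pi^{1/s}\le1$. By (7) and Bernoulli's inequality, $(1-z_l)^s\ge1-\frac{s}{s+1}T_{l|i}$. Therefore
$$\mathbb E[F_{l|i}^s]\le\frac{1+\delta_s-T_{l|i}}{1-\frac s{s+1}T_{l|i}}\le1+\delta_s,$$
where the last step uses $(1+\delta_s)s/(s+1)\le1$. We also have $F_{k|i}^s\le(1+1/s)^s\le e$ pointwise. Independence of the factors and $\Delta\delta_s\le1$ now give
$$\mathbb E[Z_{ij}^s\mid\omega_k]\le e(1+\delta_s)^\Delta\le e^2.$$
Summing over at most $d$ receivers verifies (9) with $G=(s+1)(e^2d)^{1/s}$. Lemma 1 proves (13).

For the last claim, take $s=\ln\Delta+5$. The inequality $\ln x\ge1-1/x$ gives $(s-1)\ln(s/2-1)\ge s-4$, so this choice is admissible. Then
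$$G\le e(s+1)e^{-3/s}\le\frac{e\,s(s+1)}{s+3}\le e(s-1).$$
∎

### B. Proof of Theorem 3: Upper Bounds

For (15), fix $\epsilon>0$ and apply Theorem 2 with $s=(1+\epsilon)\max\{\ell,\ln d\}$. Its hypotheses hold for large $\Delta$ because $\ell\ln\ell\sim\ln\Delta$. Letting $\epsilon\to0$ gives the upper bound.

For (14), two steps in the previous proof must be sharpened. We absorb the factor $F_{k|i}$ into the constants $\vartheta_{ik}$, and we replace the sum over receivers by the next estimate.

**Lemma 3:** Let $n\ge2$. Let $X_1,\dots,X_n\ge0$ be nondecreasing functions of a finite family of independent real variables, with $\mathbb E[X_j]\le1$. For $0<\beta<1$ and $\nu:=n/(1-n^{-1/2})$,
$$\mathbb E\big[\max_jX_j^\beta\big]\le n^{\beta/2}+\nu^\beta(1-\beta+\beta^2).$$

*Proof:* See Appendix B. ∎

Let $L:=\ln\Delta$, $\theta:=1/L$, and $s:=L/\sqrt{\ln L}$. Define
$$T_i:=\min_{k\ne i}T_{i|k},\qquad\vartheta_{ik}:=\theta e^{\theta(T_i+T_k)},\qquad\vartheta:=\theta e^{2\theta}.$$
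Then $\Delta\delta_s\to0$ and $\vartheta\Delta^{1/s}\to0$. All estimates below are for large $\Delta$, and are uniform over networks, policies, and terminals.

By (7), $z_l\le\theta e^{2\theta}T_l$. Hence
$$-\ln(1-z_l)\le\theta T_l+O(\theta^2).\tag{17}$$
Fix $i$ and put $\rho:=Le^{-\theta T_i}\ge s$. For $l\ne i$, abbreviate $T:=T_{l|i}\ge T_l$. From (7) we have $\rho z_l\le Te^{\theta T}$ and $z_l\le2\theta T$, so
$$-\rho\ln(1-z_l)\le\frac{Te^{\theta T}}{1-2\theta T}\le T+\frac{T^2}2.$$
Using $\rho\ge s$, (16), and $1-T\le e^{-T-T^2/2}$, we obtain
$$\mathbb E[F_{l|i}^\rho]\le(1-T+\delta_s)e^{T+T^2/2}\le1+5\delta_s.\tag{18}$$

Now fix $k\ne i$ and let $X_j:=\prod_{l\in\mathcal M_i(j)\setminus\{k\}}F_{l|i}^\rho$. These variables are nondecreasing in the independent factors $F_{l|i}$, and they are jointly independent of $\omega_k$. By (18), their means are at most $(1+5\delta_s)^\Delta=1+o(1)$.

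Rescale them by this bound, pad with zeros, and apply Lemma 3 with $n=\Delta$ and $\beta=s/\rho\sim1/\sqrt{\ln L}$. Since $\beta\to0$ and $\Delta^{-\beta/2}=o(\beta)$,
$$\mathbb E\big[\max_jX_j^\beta\big]^{1/\beta}\le(1+o(1))\,\Delta\,(1-\beta+o(\beta))^{1/\beta}=e^{L-1+o(1)}.$$
Because $Z_{ij}\le X_j^{1/\rho}/(1-z_k)$, this estimate and (17) give
$$\mathbb E\big[\max_jZ_{ij}^s\mid\omega_k\big]^{1/s}\le\frac{e^{(L-1+o(1))/\rho}}{1-z_k}\le\exp\big(1-\theta+\theta(T_i+T_k)+o(\theta)\big).$$
For any fixed $\epsilon>0$, condition (9) therefore holds with
$$G=Le^{1-(1-\epsilon)\theta}=e(L-1+\epsilon)+o(1).$$
Lemma 1 gives the upper bound in (14). ∎

### C. Proof of Theorem 3: Lower Bounds

Take unit power limits, $C_{ij}(x)=\mathbb I\{x>0\}$, and any atomless fading distributions. With $L=\ln\Delta$, set
$$q:=L^{-2},\quad\kappa:=-\ln(1-q),\quad n:=\min\{d,\lfloor\Delta-\Delta^{4/5}\rfloor\},\quad m_r:=\Big\lfloor\frac{\ln r}\kappa\Big\rfloor.$$
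Note that $q\le\kappa\le q/(1-q)$, that $m_1=0$, and that $m_r\le L^3$ for $r\le n$.

**Lemma 4:** For large $\Delta$, there is a set $\mathcal C$ of size at most $L^3\Delta^{3/4}$ with subsets $B_1,\dots,B_n$ of sizes $m_1,\dots,m_n$ such that:

i) Each element lies in at most $3\sqrt\Delta$ subsets.

ii) Let elements be active independently with probability $q$, and let $R$ be the largest index for which $B_R$ has no active element. Then $\Lambda:=q\,\mathbb E[m_R]$ satisfies $\ln d-1-o(1)\le\Lambda\le\ln d$, uniformly in $d$.

*Proof:* See Appendix C. ∎

*The network $\mathcal T_K$.* Transmitters form a rooted tree, with the root at level $K$ and each child adjacent to its parent. A transmitter at level $0$ has one receiver of its own. A transmitter at level $k\ge1$ has $n$ receivers of its own, and has children at level $k-1$ indexed by $\mathcal C$. Its $r$th receiver is adjacent to it and to its children in $B_r$. Receivers never transmit. Every degree is at most $n+|\mathcal C|+3\sqrt\Delta+1\le\Delta$.

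*The reciprocal policy.* A transmitter is active when the gain to its parent lies in a fixed set of probability $q$. The root uses a private coin instead. By reciprocity, each transmitter knows which of its children are active. When active, it sends at full power to receiver $R$, or to its only receiver at level $0$.

There are no collisions, and a transmitter's activity is independent of its own index $R$. The rates are therefore $q$ at level $0$, and $q\Pr[R=r]$ on the $r$th link at higher levels. Call this rate vector $\mathbf c$.

*The independent model.* Suppose that $\mathbf c/G\in\mathcal R_{\rm ind}$. By (3) and compactness, there are link attempt probabilities $y'_{ij}$, with $y'_i=\sum_jy'_{ij}\le1$, such that
$$\frac{c_{ij}}G\le y'_{ij}\exp\Big(-\sum_{l\in\mathcal M_i(j)}y'_l\Big).\tag{19}$$
Define
$$\eta_0:=1/G,\qquad\eta_k:=G^{-1}e^{\Lambda\eta_{k-1}}.\tag{20}$$
Every transmitter at level $k$ has $y'_i\ge q\eta_k$. This is immediate at level $0$. At level $k\ge1$, summing (19) over receivers and using Jensen's inequality gives
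$$y'_i\ge\frac qG\,\mathbb E\big[e^{q\eta_{k-1}m_R}\big]\ge q\eta_k.$$

Recursion (20) is Euler's iterated exponential. Since $e^x\ge ex$, it implies $\eta_k\ge(e\Lambda/G)\eta_{k-1}$. If $G<e\Lambda$, then $q\eta_K>1$ for large $K$, which is impossible. Hence
$$\Gamma(\Delta,d)\ge e\Lambda\ge e\ln d-e-o(1).$$
This proves (14), and it proves (15) when $\ln d\ge\ell$.

*Few receivers.* Now let $\ln d<\ell$, so that $\Lambda<\ell$. Fix $\epsilon>0$ and put $G:=\ell e^{\Lambda/\ell}/(1+2\epsilon)$. For large $\Delta$ we have $G\le L$.

The function $e^{\Lambda\eta}/\eta$ decreases on $(0,1/\ell]$. It is therefore at least $\ell e^{\Lambda/\ell}/(1+\epsilon)$ on $(0,(1+\epsilon)/\ell]$. By (20),
$$\eta_k\ge\frac{1+2\epsilon}{1+\epsilon}\min\Big\{\eta_{k-1},\frac{1+\epsilon}\ell\Big\}.$$
Choose $K$ with $\eta_K\ge(1+\epsilon)/\ell$.

Introduce $\Delta-1$ new transmitters, called *listeners*. Each is the parent of the roots of its own $m:=\lceil L/\kappa\rceil$ copies of $\mathcal T_K$. Each has one receiver, adjacent to it and to those roots. Add one final link whose receiver is adjacent to its transmitter and to all listeners. Degrees remain at most $\Delta$.

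In the reciprocal policy, the roots now use the gains to their listeners, and a listener sends when all its roots are inactive. Its rate is $v:=(1-q)^m\in[(1-q)/\Delta,1/\Delta]$. The final transmitter always sends and obtains rate $(1-v)^{\Delta-1}\ge1/e$.

Suppose these rates, divided by $G$, lie in $\mathcal R_{\rm ind}$. By (19), the listeners' transmission probabilities sum to at least
$$\frac{(\Delta-1)v}{G}e^{mq\eta_K}\ge\frac{(\Delta-1)v}{L}L^{(1-q)(1+\epsilon)}\ge L^{\epsilon/2}.$$
Applying (19) to the final link gives $1/(eL)\le\exp(-L^{\epsilon/2})$, which fails for large $\Delta$. Thus $\Gamma(\Delta,d)\ge G$. Since $e^{\Lambda/\ell}\sim d^{1/\ell}$ and $\epsilon$ is arbitrary, (15) follows. ∎

## V. Role of the Assumptions

*Remark 1 (Triangles):* Large gains require many common neighbors. Suppose adjacent terminals have at most $\tau$ of them. By (4),
$$\sigma_{ij}\le\prod_{l\in\mathcal M_i(j)\setminus\mathcal N(i)}(1-y_l/2).$$
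Run the reciprocal policy on independent channels, keeping each transmission with probability $1/(\tau+2)$. At most $\tau+1$ interferers are adjacent to $i$, so every link retains at least the fraction $(\tau+1)^{\tau+1}/(\tau+2)^{\tau+2}$ of its rate. The gain is thus at most $e(\tau+2)$, and at most $4$ without triangles. Taking $\tau=\Delta-1$ gives the linear bound mentioned in Section I.

*Remark 2 (Pairwise sharing):* A coin seen by all terminals can give a linear gain. Take a tree in which each transmitter has one receiver, adjacent to its $\Delta-1$ children unless it is a leaf. Let the coin activate either the even or the odd levels, so that all rates are $1/2$. Recursion (20), with $q=1/2$ and $\Lambda=(\Delta-1)/2$, forces $G\ge e(\Delta-1)/2$ as the depth grows.

*Remark 3 (Power limits):* Some bound on $\Pi$ is necessary. Take one listener with $m=\Delta-1$ children at level $0$, and let $q=1/2$. Use gains uniform on $[1,2]$, rates $\mathbb I\{x\ge1\}$, and unit power limits, except that the listener's average budget is $2^{-m}$. Its reciprocal rate is $2^{-m}$. In either model, it can make a useful attempt with probability at most $2^{1-m}$. As in (19), we get $2G\ln(2G)\ge m$, so the gain is $\Omega(\Delta/\ln\Delta)$.

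*Remark 4 (Rayleigh fading):* The lower bounds in Theorem 3 also hold with Rayleigh fading and rates $\ln(1+\gamma x)$, for sufficiently large $\gamma$. Indeed, $\ln(1+\gamma h)/\ln\gamma\to1$ in mean. After this normalization, the reciprocal rates converge to those in Section IV-C. The independent rates exceed their unit-rate values by at most $o(1)$, uniformly over policies. A vector outside the closed unit-rate region therefore stays outside.

## VI. Conclusion

We determined how far channel reciprocity can change the rate region of a collision network with stationary local policies and atomless fading. The worst-case loss is a factor of 2. For power ratios at most $\Delta$, the worst-case gain is $e\ln\Delta-e+o(1)$, and its first-order dependence on the number of receivers is given by (15). The extremal networks are large and specially constructed. The largest gain in geometric networks remains open.

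## Appendix A: Proof of Lemma 2

Let $a:=s/2-1\ge3/2$. For $s\ge5$ we have $a^{s-1}\ge(3/2)^{s-1}\ge s$, so $\delta_s\le1/s$.

If $y\le a^{-s}$, then $y^{1-1/s}\le\delta_s$ and the inequality is immediate. Otherwise, $(1-y)^a\le1/(1+ay)$ gives
$$1-(1-y)^{s/2}\ge\frac{(a+1)y}{1+ay}.$$
It suffices to show that $y^{-1/s}(1+ay)\le a+1$ on $[a^{-s},1]$. The left side is convex in $\ln y$. Its values at the endpoints are $a+a^{2-s}$ and $a+1$, and neither exceeds $a+1$. ∎

## Appendix B: Proof of Lemma 3

Let $g(x):=(1-n^{-1/2})^{-1}\sum_j\Pr[X_j>x]$, so that $\int_0^\infty g\le\nu$. For $x\ge\sqrt n$, Markov's inequality gives $\Pr[X_j>x]\le n^{-1/2}$. Harris's inequality and $1-p\ge e^{-p/(1-p)}$ then give $\Pr[\max_jX_j\le x]\ge e^{-g(x)}$. Consequently,
$$\mathbb E\big[\max_jX_j^\beta\big]\le n^{\beta/2}+\int_0^\infty\beta x^{\beta-1}\big(1-e^{-g(x)}\big)\,dx.$$
By convexity, $1-e^{-g}\le(1-u+u\ln u)+ug$ for every $u>0$. Choose $u(x):=\min\{1,(x/\nu)^{1-\beta}\}$.

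The term in parentheses vanishes for $x\ge\nu$. Its contribution to the integral is
$$\nu^\beta[1-\beta-\beta(1-\beta)]=\nu^\beta(1-\beta)^2.$$
Since $x^{\beta-1}u(x)\le\nu^{\beta-1}$, the term $ug$ contributes at most $\beta\nu^\beta$. Adding the two proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Let $A_r$ be the event that $B_r$ has no active element. Then $1/r\le\Pr[A_r]\le1/((1-q)r)$. We also have
$$(1-q)\ln r-q\le qm_r\le\ln r,\qquad\ln n=\ln d-o(1),\qquad qL\to0.$$
For part ii), it is therefore enough to prove
$$\mathbb E[\ln(n/R)]=\int_1^n\Pr[R\le x]\,\frac{dx}x\le1+o(1).\tag{21}$$

If $n\le\Delta^{3/4}$, take disjoint subsets. For integers $1\le t\le n$,
$$\Pr[R\le t]\le\prod_{r=t+1}^n(1-1/r)=t/n,$$
and (21) follows.

If $n>\Delta^{3/4}$, choose a prime $p\in[\sqrt\Delta,3\sqrt\Delta]$ and distinct affine functions $f_1,\dots,f_n$ on $\mathbb F_p$. Set
$$\mathcal C:=\{0,\dots,m_n-1\}\times\mathbb F_p,\qquad B_r:=\{(x,f_r(x)):0\le x<m_r\}.$$
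For large $\Delta$ we have $m_n\le p$, so two subsets share at most one element. Each element lies in at most $p$ subsets, and $|\mathcal C|\le pL^3$. This verifies the size bounds.

Each subset meets at most $pL^3$ others, and $\Pr[A_r\cap A_{r'}]\le\Pr[A_r]\Pr[A_{r'}]/(1-q)$. Apply (5) to the indices $r>t$, where $t\ge t_0:=\lceil\Delta^{2/3}\rceil$. We have
$$D\le\sum_{r=t+1}^n\frac{pL^3}{(1-q)^3rt}=O(L^4\Delta^{-1/6}),\qquad\sum_{r=t+1}^n\Pr[A_r]\ge\ln\frac{n+1}{t+1}.$$
Thus $\Pr[R\le t]\le(1+o(1))t/n$, uniformly for $t_0\le t\le n$. In (21), the range $x\ge t_0$ contributes at most $1+o(1)$. The range $x<t_0$ contributes at most $L\Pr[R\le t_0]=O(L\Delta^{-1/12})$. ∎
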